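# Weighted Matching in General Graphs by Repricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a maximum weight perfect matching in a general graph can be found deterministically in $O((m+n\log n)\sqrt n\,\log(nN))$ time on a word RAM. Here the graph has $n$ vertices, $m$ edges, a perfect matching, and integer weights of magnitude at most $N$. The bound is due to Duan, and the simplest earlier proof we know is the analysis of the Liquidationist algorithm of Duan, Pettie and Su. We keep their distinction between large and small blossoms, but pass nothing except edge weights from one scale to the next. The proof needs no search of inherited blossoms, no artificial vertices, and no modified version of Edmonds' search.

## 1 Introduction

A *matching* is a set of edges with pairwise distinct endpoints. The vertices it misses are *free*, and it is *perfect* if there are none. The maximum weight perfect matching (MWPM) problem asks for a perfect matching of greatest total edge weight. It is the main subroutine in, for example, the standard solution of the Chinese postman problem.

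Edmonds [3, 4] solved the problem in polynomial time. Gabow [7] implemented each search of Edmonds' algorithm in $O(m+n\log n)$ time, for a total of $O(n(m+n\log n))$. For integer weights of moderate size it is faster to reveal the weights bit by bit. Such scaling algorithms were given by Gabow [5], and by Gabow and Tarjan for bipartite [9] and general graphs [10]. In general graphs, most of the effort goes into dismantling the blossoms that one scale leaves to the next.

Duan [1, Theorem 3.14] obtained the bound $O((m+n\log n)\sqrt n\,\log(nN))$ by treating large and small blossoms differently. Duan, Pettie and Su [2] refined his method into the Liquidationist algorithm, which is also the basis of a recent quantum algorithm [12]. Their more involved Hybrid algorithm takes $O(m\sqrt n\,\log(nN))$ time. That is better when $m=o(n\log n)$, and we do not reprove it.

**Our Result** We prove Duan's bound (Theorem 3.8) with an algorithm whose only memory between scales is a weight function. Each scale solves a maximum weight matching problem on components of about $\sqrt n$ vertices or fewer. It then makes about $\sqrt n$ linear-time rounds of augmentation, and subtracts vertex prices from the weights. Three parts of the proofs in [1, 2] disappear.

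* *Searching inherited blossoms.* Those algorithms move the duals of small blossoms onto their vertices. They repair the damage by searching from changing subsets of the free vertices in a prescribed order, and must prove that these searches stay inside the old blossoms. We discard the small blossoms and their duals, and run Edmonds' algorithm from scratch on the edges of positive weight.
* *Artificial vertices.* Those algorithms add and delete artificial vertices so that every scale ends with a perfect matching. We never change the graph. One inequality compares the imperfect matchings of consecutive scales.
* *Modified searches.* There are two rules for edge eligibility in [1] and three in [2], and the search must be justified under each. We raise the duals along augmenting paths, after which Edmonds' ordinary dual adjustment applies.

Several ideas come from [1, 2]: the size threshold, limiting the dual adjustments in order to bound the duals of large blossoms, absorbing those duals into the weights so that positive edges lie in small blossoms, and postponing the last augmentations to the end. Relaxed slackness and batched augmentation come from [9, 10]. Raising duals after an augmentation adapts a step of the bipartite algorithm of [9].

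Beyond elementary facts about blossoms, we cite two unweighted linear-time routines and Gabow's time bound for one search. The earlier proofs use all three as well, and none of them involves scaling.

**Organization** Section 2 fixes notation and states the unweighted routines. Sections 3.1 and 3.2 treat dual variables and searching. The algorithm is in Section 3.3, its correctness in Section 3.4, and its running time in Section 3.5.

## 2 Definitions and Basics

Let $G=(V,E)$ have $n\ge2$ vertices, $m$ edges and integer weights $w$ with $|w(e)|\le N$, where $N\ge1$. We assume that $G$ has a perfect matching, so $m\ge n/2$. (The assumption can be tested in $O(m\sqrt n)$ time [6, 11].) The model is a word RAM with $\Theta(\log(nN))$-bit words.

For a function $c$ on edges and a matching $X$, write $c(X)=\sum_{e\in X}c(e)$. Let $f(X)=n-2|X|$ be the number of free vertices. An *augmenting path* joins two free vertices and alternates between unmatched and matched edges. An edge *leaves* a vertex set if exactly one of its ends is in the set.

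We scale the nonnegative costs
$$a(e)=n\,(N-w(e)).$$
Each has $L=\lfloor\log_2(2nN)\rfloor+1$ binary digits $a_1(e),\dots,a_L(e)$, listed from the most significant.

### 2.1 Blossoms

Fix a matching $M$. A single vertex is a *trivial blossom*. A nontrivial blossom is the union of an odd number, at least three, of disjoint blossoms, called its *children*, joined in a cycle by *cycle edges*. The cycle edges alternate between matched and unmatched, except that both are unmatched at one child.

We maintain a laminar family $\Omega$ of nontrivial blossoms that contains the nontrivial children of its members. It is stored as a forest of size $O(n)$. The maximal members of $\Omega$, together with the vertices in no member, are the *root blossoms*. They partition $V$. To *dissolve* a nontrivial root blossom is to remove it from $\Omega$. An edge is *held* if it is matched or is a cycle edge of a member of $\Omega$.

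We use two standard facts [3, 7].

* **(B1)** A blossom $B$ contains $(|B|-1)/2$ edges of $M$, the most that any matching can have inside it. Hence at most one edge of $M$ leaves $B$.
* **(B2)** An augmenting path in the graph with root blossoms contracted extends to one in $G$ through cycle edges. This takes time linear in the total size of the root blossoms on the path. After augmenting, $\Omega$ is still a family of blossoms with the same cycle edges.

### 2.2 Two unweighted routines

Let $H$ be any graph with a matching. We call its vertices *nodes*.

**Fact 2.1** ([10, §8]; see also [6, §4]). *A maximal set of node-disjoint augmenting paths in $H$ can be found in linear time.*

**Fact 2.2** (Edmonds' cardinality search [3], implemented as in [8]). *Suppose $H$ has no augmenting path. In linear time one can shrink nested blossoms, and label some of the resulting nodes inner or outer, so that:*

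1. *all free nodes and all newly shrunk nodes are outer;*
2. *a matched edge with a labelled end joins an inner node to an outer node;*
3. *every neighbor of an outer node is inner;*
4. *every labelled node is connected to a free node.*

## 3 The Maximum Weight Perfect Matching Algorithm

### 3.1 Dual variables

Let $c$ assign an even integer to every edge. A *state* consists of a matching $M$, a blossom family $\Omega$, and duals $y:V\to\mathbb Z$ and $z:\Omega\to\{0,2,4,\dots\}$. Every operation ends by dissolving nontrivial root blossoms with $z=0$ until none remain. Thus nontrivial root blossoms have $z\ge2$ between operations.

For $\mathcal B\subseteq\Omega$, let $z_{\mathcal B}(e)$ be the sum of $z(B)$ over the blossoms $B\in\mathcal B$ that contain both ends of $e$. By (B1),
$$z_{\mathcal B}(X)\le z_{\mathcal B}(M)\qquad\text{for every matching }X. \tag{1}$$
The *slack* of an edge is
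$$s(uv)=y(u)+y(v)+z_\Omega(uv)-c(uv).$$

**Property 1.** A state is *valid for $c$ at level $\lambda\in\mathbb Z$* if:

1. $y(v)\ge\lambda$ for every vertex $v$, with equality if $v$ is free;
2. $s(e)\ge0$ for every edge $e$;
3. $s(e)\in\{0,2\}$ for every held edge $e$.

It is *exact* if, in addition, every held edge has slack $0$.

Given a valid state, define $c^+(e)=c(e)+s(e)$ on held edges and $c^+(e)=c(e)$ elsewhere. The weights $c^+$ are even, and the state is exact for them. Since $c^+(e)-c(e)\in\{0,2\}$ for all $e$, **every state that is exact for $c^+$ is valid for $c$** at the same level. This lets us apply Edmonds' algorithm to valid states.

**Lemma 3.1.** *If a state is valid for $c$ at level $\lambda$, then every matching $X$ satisfies*
$$c(X)+\lambda f(X)\le c(M)+\lambda f(M)+n.$$

*Proof.* By Property 1 and (1),
$$c(X)+\lambda f(X)\le\sum_{v\in V}y(v)+z_\Omega(X)\le\sum_{v\in V}y(v)+z_\Omega(M)=c(M)+s(M)+\lambda f(M).$$
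Finally, $s(M)\le2|M|\le n$. ∎

### 3.2 Edmonds' search

The *tight graph* $H$ of a valid state has the root blossoms as its nodes. Its edges are those edges between distinct nodes that are matched or have slack $0$. It is the same graph for $c$ and for $c^+$. It can be built in $O(m)$ time, because $z_\Omega$ vanishes on edges between distinct nodes. By (B2), augmenting along a path of $H$ preserves validity, and also exactness.

When $H$ has no augmenting path, Edmonds' algorithm makes a **dual adjustment**:

> Apply Fact 2.2 to $H$, and add the new blossoms to $\Omega$ with $z=0$. Subtract $1$ from $y$ on the vertices of outer nodes, and add $1$ on the vertices of inner nodes. Add $2$ to $z$ on nontrivial outer nodes, and subtract $2$ on nontrivial inner nodes.

The next lemma is classical. We include its proof because we need integrality.

**Lemma 3.2.** *If a state is exact at level $\lambda$ and $H$ has no augmenting path, then a dual adjustment makes it exact at level $\lambda-1$, in $O(m)$ time.*

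*Proof.* New cycle edges come from $H$, so they have slack $0$. Nontrivial inner nodes are old root blossoms, so $z$ stays nonnegative. Free vertices lie in outer nodes and no $y$-value falls by more than $1$, so Property 1(1) holds at level $\lambda-1$.

Slack is unchanged inside a node, between two unlabelled nodes, and between an inner and an outer node. This covers all held edges. Slack decreases only on an edge from an outer node to an unlabelled node (by $1$) or to another outer node (by $2$). Such an edge is not in $H$, so its slack was positive.

It remains to see that in the second case the slack was even. Since $c$ and $z$ are even, the ends of an edge of slack $0$ have $y$-values of equal parity. Every vertex of a labelled node is connected to a free vertex by such edges, so its $y$-value had the parity of $\lambda$. ∎

Edmonds' algorithm starts from an exact state. It augments when $H$ has an augmenting path and adjusts the duals otherwise. A *search* is the part of a run that ends with the next augmentation, or earlier if a prescribed level is reached.

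**Fact 3.3** (Gabow [7]). *Starting from any exact state, one search can be carried out in $O(m+n\log n)$ time, regardless of the number of dual adjustments.*

Gabow merges consecutive adjustments into one, whose size is an integer by the parity argument above. A prescribed level just caps that size.

To find many augmenting paths at once, we apply the following **round** to a valid state.

> **R1.** Augment along a maximal set of node-disjoint augmenting paths of $H$. Let $U$ be the union of the nodes on these paths.
>
> **R2.** Add $1$ to $y(v)$ for each $v\in U$. Subtract $2$ from $z(B)$ for each nontrivial root blossom $B\subseteq U$.
>
> **R3.** Make one dual adjustment, with respect to the current weights $c^+$.

If $M$ is already perfect, a round changes nothing.

**Lemma 3.4.** *A round takes $O(m)$ time. It turns a state valid for $c$ at level $\lambda$ into one valid for $c$ at level $\lambda-1$.*

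*Proof.* After R1 the state is valid and $U$ has no free vertex. Each node on the paths is matched to another such node by an edge that has just entered $M$, and so has slack $0$.

Step R2 does not change the slack inside a node. On every other edge, it raises the slack by the number of ends in $U$. The only held edges affected are those newly matched edges, whose slack becomes $2$. So the state remains valid at level $\lambda$. Dissolving blossoms with $z=0$ changes no slack and creates no held edge.

Now every edge leaving $U$ is unmatched and has positive slack, so it is absent from the new tight graph. As $U$ has no free vertex, an augmenting path in that graph must avoid $U$. Outside $U$ nothing has changed, so such a path would contradict the maximality in R1.

Lemma 3.2 therefore applies in R3. The result is exact for $c^+$ at level $\lambda-1$, and hence valid for $c$. The time bound follows from Fact 2.1, (B2) and Lemma 3.2. Step R3 needs only $H$, so $c^+$ need not be computed. ∎

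### 3.3 The main procedure

Put $k=\lceil\sqrt n\,\rceil$. A blossom is *large* if it has more than $k$ vertices, and *small* otherwise.

Start with $c\equiv0$. For $i=1,\dots,L$, perform the following steps.

1. **Scale.** Set $c(e)\leftarrow2(c(e)-a_i(e))$ for every edge $e$.

2. **Solve.** Form the graph on $V$ whose edges are those with $c(e)>0$. On each connected component, run Edmonds' algorithm from scratch until the level is $0$ or the component is perfectly matched. The run starts with no matched edges, no blossoms, and $y$ equal to half the largest weight in the component ($y=0$ at an isolated vertex). Take the union of the resulting states.

3. **Augment.** Perform $k$ rounds on all of $G$.

4. **Reprice.** If $i<L$, compute the integer prices
$$p(v)=y(v)+\tfrac12\sum_{\text{large }B\in\Omega,\ v\in B}z(B).$$
Set $c(uv)\leftarrow c(uv)-p(u)-p(v)$ for every edge $uv$, and discard the state.

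**Finalization.** After scale $L$, compute $c^+$ and keep it fixed. Run Edmonds' algorithm for $c^+$ from the current state until $M$ is perfect. Return $M$.

Let $c_i$ denote the weights after Step 1 of scale $i$. Let $M_i$ be the matching after Step 3, and $c_i'$ the weights after Step 4. For the analysis, put $c_0'\equiv0$ and let $M_0$ be any perfect matching.

### 3.4 Correctness

**Lemma 3.5.** *Step 3 of scale $i$ ends with a state valid for $c_i$ at level $-k$. The algorithm terminates and returns an MWPM for $w$.*

*Proof.* The weights $c_i$ are even. After Step 2, all duals are nonnegative and free vertices have $y=0$. The edges ignored in Step 2 have $c_i(e)\le0$, so their slack is nonnegative. The state is therefore exact on all of $G$ at level $0$, and Lemma 3.4 gives the first claim.

During Finalization the state is exact for $c^+$, and so valid for $c_L$. For any perfect matching $X$, Lemma 3.1 gives
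$$c_L(X)\le c_L(M)+\lambda f(M)+n. \tag{2}$$
This bounds $\lambda$ from below while $f(M)>0$. Hence every search ends in an augmentation, and $M$ becomes perfect.

By induction on $i$, there are numbers $P_i(v)$ such that
$$c_i(uv)=-2\sum_{j\le i}2^{i-j}a_j(uv)-P_i(u)-P_i(v).$$
The terms $P_L$ contribute equally to all perfect matchings. For the returned matching, (2) thus yields
$$2n\,(w(X)-w(M))=c_L(X)-c_L(M)\le n.$$
Since $w$ is integral, $w(X)\le w(M)$. ∎

### 3.5 Running time

Repricing has two effects. It breaks the positive edges into small components, and it leaves the matching just found nearly optimal among matchings of *all* sizes.

**Lemma 3.6.** *For $0\le i<L$:*

* *(a) every connected component formed by the edges with $c_i'(e)>0$ has at most $k$ vertices;*
* *(b) $c_i'(X)\le c_i'(M_i)+2n$ for every matching $X$.*

*Proof.* Both claims are trivial for $i=0$. Let $i\ge1$, and assume (a) for $i-1$. Since $c_i\le2c_{i-1}'$, the components in Step 2 of scale $i$ have at most $k$ vertices. So that step creates no large blossom.

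A round increases $z$ only on disjoint blossoms, by $2$ each, and at most $n/k$ of these are large. After the $k$ rounds, therefore,
$$\sum_{\text{large }B\in\Omega}z(B)\le2n. \tag{3}$$

Consider the state at this point. Let $\mathcal S$ be the family of small blossoms in $\Omega$. Let $t(e)$ be half the sum of $z(B)$ over the large blossoms that $e$ leaves. Substituting the definitions of $p$ and $s$ gives
$$c_i'(e)=z_{\mathcal S}(e)-s(e)-t(e)\le z_{\mathcal S}(e). \tag{4}$$
Thus each positive edge lies inside a member of $\mathcal S$. The maximal members of $\mathcal S$ are disjoint, which proves (a).

At most one edge of $M_i$ leaves each blossom, so $t(M_i)\le n$ by (3). Also $s(M_i)\le n$. By (4) and (1),
$$c_i'(X)\le z_{\mathcal S}(X)\le z_{\mathcal S}(M_i)=c_i'(M_i)+s(M_i)+t(M_i)\le c_i'(M_i)+2n.$$
This proves (b). ∎

**Lemma 3.7.** *For $1\le i\le L$, we have $f(M_i)\le f(M_{i-1})+6\sqrt n$. Hence $f(M_L)\le6L\sqrt n$.*

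*Proof.* We have $c_i=2c_{i-1}'-2a_i$, where $a_i(e)\in\{0,1\}$. Lemma 3.6(b) therefore gives
$$c_i(M_i)-c_i(M_{i-1})\le4n+2|M_{i-1}|\le5n.$$
Apply Lemma 3.1 to the state at the end of Step 3, with $\lambda=-k$ and $X=M_{i-1}$:
$$k\,\bigl(f(M_i)-f(M_{i-1})\bigr)\le c_i(M_i)-c_i(M_{i-1})+n\le6n.$$
The claims follow from $k\ge\sqrt n$ and $f(M_0)=0$. ∎

**Theorem 3.8.** *Let $G$ be a graph with $n$ vertices and $m$ edges that has a perfect matching, and let its edge weights be integers of magnitude at most $N$, where $N\ge1$. A maximum weight perfect matching of $G$ can be found deterministically in*
$$O\bigl((m+n\log n)\sqrt n\,\log(nN)\bigr)$$
*time on a word RAM with $\Theta(\log(nN))$-bit words.*

*Proof.* Correctness is Lemma 3.5. Consider the time for one scale. Steps 1 and 4 take $O(m)$ time, since one top-down pass over the blossom forest gives all prices. Step 3 takes $O(km)$ time by Lemma 3.4.

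By Lemma 3.6(a) and $c_i\le2c_{i-1}'$, each component in Step 2 has at most $k$ vertices, and so needs $O(k)$ searches. By Fact 3.3, a component with $n'$ vertices and $m'$ edges costs $O(k(m'+n'\log n))$. The components are disjoint, so Step 2 costs $O(k(m+n\log n))$.

In Finalization, another top-down pass gives $c^+$ in $O(m)$ time. By Lemma 3.7, at most $3L\sqrt n$ searches follow, each costing $O(m+n\log n)$. The total is $O(L\sqrt n\,(m+n\log n))$, and $L=O(\log(nN))$.

Finally, we check that all numbers fit in $O(1)$ words. Suppose $|c_i|\le C$ on all edges. Every held edge satisfies $y(u)+y(v)+z_\Omega(uv)\le C+2$. Every nonfree vertex lies on a held edge, and every member of $\Omega$ contains one. Since $y\ge\lambda$, with equality at free vertices, all duals have magnitude $O(C+|\lambda|+1)$.

Within a scale, $-k\le\lambda\le C/2$. Together with (3), this shows that the prices and the next weights have magnitude $O(C+n)$. So over $L$ scales all weights remain $2^{O(L)}$ in magnitude. During Finalization, (2) gives $|\lambda|=O(n(C+1))$. Every number therefore has $O(L)$ bits. ∎

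## References

[1] R. Duan. A simpler scaling algorithm for weighted matching in general graphs. Preprint, 2014.

[2] R. Duan, S. Pettie, and H.-H. Su. Scaling algorithms for weighted matching in general graphs. *ACM Trans. Algorithms*, 14(1), 2018. arXiv:1411.1919.

[3] J. Edmonds. Paths, trees, and flowers. *Canadian J. Math.*, 17:449–467, 1965.

[4] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B:125–130, 1965.

[5] H. N. Gabow. A scaling algorithm for weighted matching on general graphs. In *Proc. 26th FOCS*, pages 90–100, 1985.

[6] H. N. Gabow. The weighted matching approach to maximum cardinality matching. *Fundamenta Informaticae*, 154:109–130, 2017. arXiv:1703.03998.

[7] H. N. Gabow. Data structures for weighted matching and extensions to $b$-matching and $f$-factors. *ACM Trans. Algorithms*, 14(3), Article 39, 2018. Preliminary version in *Proc. 1st SODA*, 1990.

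[8] H. N. Gabow and R. E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *J. Comput. Syst. Sci.*, 30(2):209–221, 1985.

[9] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.*, 18(5):1013–1036, 1989.

[10] H. N. Gabow and R. E. Tarjan. Faster scaling algorithms for general graph-matching problems. *J. ACM*, 38(4):815–853, 1991.

[11] S. Micali and V. V. Vazirani. An $O(\sqrt{|V|}\cdot|E|)$ algorithm for finding maximum matching in general graphs. In *Proc. 21st FOCS*, pages 17–27, 1980.

[12] K. Mirsohi, S. Irani, and M. T. Goodrich. A quantum scaling algorithm for maximum-weight perfect matching in general graphs. arXiv:2609.39457, 2026.
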